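# Optimal Product Formulas for Coulomb Dynamics via Randomized Kick Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Product formulas are the simplest method for simulating the Schrödinger equation. For Coulomb potentials, their proven order of convergence is only $1/4$, even for initial states in $H^2$ and even for Strang splitting. We show that this loss can be avoided. Adapting the randomized measurement schedule that Zhao et al. (2025) use in continuous-time reinforcement learning, we apply the potential once per step, at a uniformly random time. For any system of Coulomb particles, $n$ such steps approximate the exact evolution to within $O(1/n)$ in diamond norm. The bound needs no regularity of the state and is polynomial in the number of particles. It is also optimal: every randomized product formula of bounded weight has error $\Omega(1/n)$, and deterministic formulas do not converge in this norm. On $H^2$ states the order improves to $5/4$. Finally, we prove that ordinary Trotter splitting has order exactly $3/4$ on the hydrogen ground state, the example usually given for the sharpness of $1/4$.

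## 1 Introduction

Atoms and molecules evolve under a Hamiltonian $H=A+V$, where $A=-\Delta$ is the kinetic energy and $V$ is a sum of Coulomb potentials. A product formula approximates $e^{-iTH}$ by alternating free flights $e^{-isA}$ with *kicks* $e^{-i\theta V}$. Both factors are unitary and easy to apply, so these formulas are standard on classical and quantum computers. For bounded Hamiltonians, the Trotter formula with $n$ steps has error $O(1/n)$, uniformly in the state.

In this paper, we study what remains of that guarantee at the Coulomb singularity. Burgarth et al. (2024) obtained the rate $n^{-1/4}$ for the hydrogen ground state, with no gain from second-order splitting, and reported numerical evidence that it is attained. Fang et al. (2025) proved the same rate for $N$ particles and all $H^2$ states. This is the best general bound we know of, and it requires $\epsilon^{-4}$ steps for accuracy $\epsilon$. Our first question is:

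> *Can a product formula reach first order for Coulomb systems without smoothing the potential or restricting the initial state?*

Our approach comes from another field. In continuous-time reinforcement learning, Zhao et al. (2025) must control a time integral whose integrand they cannot control pointwise. They draw one uniformly random time in each cell of the time grid. The sampled sum is then unbiased for the integral, so no continuity is needed, and the sampling errors add in squares. A product formula faces the same obstacle, because it samples $V\psi(t)$ at the kick times. The norm $\|V\psi(t)\|$ can be infinite at any prescribed time, although it is square integrable over bounded time intervals. This suggests a second question:

> *How much does the placement of the kicks matter, and what is the best accuracy that $n$ kicks can give?*

We answer both questions. Our contributions are as follows.

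- We analyze MC-Trotter, which has the cost of the Trotter formula but places each kick uniformly at random in its cell. For a molecule with $N$ electrons and $T\ge1$, its diamond-norm error is $O(N^6T^2/n)$ (Theorem 5.3).
- We prove that the order $1/n$ is optimal among randomized product formulas of bounded weight, whatever their formal order. Every consistent deterministic formula has diamond-norm error $2$, the largest possible value (Theorem 5.5).
- On $H^2$ states, MC-Trotter has order $5/4$ in trace norm and order $3/4$ in root mean square (Theorem 5.6).
- We compute the exact asymptotic error of deterministic splitting on the hydrogen ground state. Its order is $3/4$ (Theorem 5.7).

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_1$ for the trace norm. We set $\|\psi\|_{H^2}=\|\psi\|+\|A\psi\|$. Inner products are linear in the second argument. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is absolute unless stated otherwise.

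## 2 Additional Related Work

### 2.1 Product formulas for singular potentials

Commutator bounds give the classical orders for bounded Hamiltonians (Childs et al., 2021), and for smooth potentials with regular states (Jahnke and Lubich, 2000). For Coulomb systems, Becker et al. (2025) proved every order below $1/4$ on $H^2$. Fang et al. (2025) obtained the bound $O(N^{9/2}T\tau^{1/4}\|\psi\|_{H^2})$ for step size $\tau$. Fang and Wu (2026) treated Strang splitting, again with order $1/4$. Better orders are known for special states, such as hydrogen eigenstates with positive angular momentum (Burgarth et al., 2024; Fang and Wu, 2026).

Our analytic input is the smoothing estimate of Kato and Yajima (1989). The perturbation theory of smooth operators is due to Kato (1966), and Iorio and O'Carroll (1972) applied it to many-body systems.

### 2.2 Randomized time sampling

Sampling one random point per cell goes back to Haber (1966). Hofmanová et al. (2020) use it in integrators for Schrödinger equations that are rough in time. In quantum simulation, random times appear in Poulin et al. (2011) and Berry et al. (2020), and in the interaction picture in Rajput et al. (2022). For bounded $V$, such arguments give an error of order $\|V\|^2T^2/n$, so we do not claim the sampling scheme itself as new. These bounds give nothing for the Coulomb potential. Our passage from the mean unitary to the channel is a form of the mixing lemma of Campbell (2017) and Hastings (2017).

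## 3 Problem Setup

**Coulomb Hamiltonians.** On $L^2(\mathbb R^{3N})$, let $H=A+V$ with

$$A=-\Delta,\qquad V=\sum_\alpha \frac{q_\alpha}{r_\alpha},\qquad r_\alpha=|y_\alpha|,\qquad y_\alpha=\sum_{i=1}^N a_{\alpha i}x_i-c_\alpha .$$

The sum is finite, the $q_\alpha$ are nonzero reals, $c_\alpha\in\mathbb R^3$, and each $a_\alpha$ is a unit vector in $\mathbb R^N$. Fixed nuclei correspond to $a_\alpha=e_i$, and pair interactions to $a_\alpha=(e_i-e_j)/\sqrt2$. Unequal masses are covered by rescaling the coordinates. By Hardy's inequality and the Kato–Rellich theorem, $H$ is self-adjoint on $H^2$. We write $U_t=e^{-itH}$.

**Product Formulas.** A product formula with $n$ kicks is an operator

$$G=e^{-i(T-s_n)A}e^{-i\theta_nV}e^{-i(s_n-s_{n-1})A}\cdots e^{-i\theta_1V}e^{-is_1A}, \tag{1}$$

with arbitrary real $s_j$ and $\theta_j$. Backward steps are allowed. Its *weight* is $\sum_j|\theta_j|$, and it is *consistent* if $\sum_j\theta_j=T$. Trotter, Strang and Suzuki formulas of any fixed order are consistent and have weight $O(T)$. In a *randomized* formula, the parameters have an arbitrary joint law that does not depend on the state.

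**Performance Metrics.** For a unit vector $\psi$, define

$$\mathrm{Err}(\psi)=\big\|\,\mathbb E|G\psi\rangle\langle G\psi|-|U_T\psi\rangle\langle U_T\psi|\,\big\|_1,\qquad \mathrm{MSE}(\psi)=\mathbb E\|G\psi-U_T\psi\|^2 .$$

The first quantity bounds the error in the outcome law of any measurement, when $G$ is redrawn for each run. The second is the mean square of the vector error used in earlier work. The *diamond-norm error* $\mathrm{Err}_\diamond\le2$ is the supremum of $\mathrm{Err}(\psi)$ over unit vectors in $L^2\otimes\mathcal K$, where $\mathcal K$ is an auxiliary Hilbert space.

## 4 Trotter Splitting with Monte Carlo Kick Times

Let $\tau=T/n$. For $u\in[0,\tau]$, set $F_u=e^{-i(\tau-u)A}e^{-i\tau V}e^{-iuA}$. The choices $u=0$ and $u=\tau/2$ give the Trotter and Strang steps.

> **Algorithm 1: MC-Trotter**
>
> **Require:** state $\psi$, horizon $T$, number of steps $n$.
> 1. **for** $k=0,\dots,n-1$ **do**
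> 2. &emsp;Draw $u_k\sim\mathrm{Unif}(0,\tau)$, independently of earlier draws.
> 3. &emsp;Set $\psi\leftarrow F_{u_k}\psi$.
> 4. **return** $\psi$.

Adjacent free flights merge, so the algorithm uses $n$ kicks and $n+1$ free flights.

**The Mean Step.** Define the bounded function $V_\tau$ by $e^{-i\tau V}=1-i\tau V_\tau$. Pointwise,

$$|V_\tau|\le\min\{|V|,2/\tau\},\qquad |V_\tau-V|\le \tau V^2/2. \tag{2}$$

Let $M=\mathbb E F_u$, defined as a strong integral. It is a contraction, and independence gives $\mathbb EG=M^n$. Averaging over $u$ turns the single kick into a time integral:

$$M\chi=e^{-i\tau A}\chi-i\int_0^\tau e^{-i(\tau-s)A}V_\tau e^{-isA}\chi\,ds. \tag{3}$$

For $\chi\in H^2$, Duhamel's formula reads

$$U_\tau\chi=e^{-i\tau A}\chi-i\int_0^\tau e^{-i(\tau-s)A}VU_s\chi\,ds. \tag{4}$$

**The Role of Randomization.** The terms linear in $V$ in (3) and (4) agree exactly. Hence we never need to bound a commutator $[A,V]$ or a modulus of continuity in time. What remains is quadratic in $V$. We place one factor on the state and the other on a test vector, and both then appear only under time integrals.

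## 5 Analysis of MC-Trotter

We first introduce the parameters that measure the size of an instance.

**Definition 5.1.** *Write $\beta\sim\alpha$ if $a_\alpha\cdot a_\beta\ne0$. Define*

$$Q=\sum_\alpha|q_\alpha|,\qquad \kappa=\max_\alpha\sum_{\beta\sim\alpha}|q_\beta|,\qquad \Lambda=4\pi Q^2(1+4\pi\kappa^2T).$$

*Also set $\|f\|_V=\sum_\alpha|q_\alpha|\,\|f/r_\alpha\|\in[0,\infty]$, so that $\|Vf\|\le\|f\|_V$.*

For a molecule with $N$ electrons and total nuclear charge $O(N)$, we have $Q=O(N^2)$ and $\kappa=O(N)$. The next proposition shows that $V$ acts like a bounded operator after time averaging, along both the exact flow and the mean flow.

**Proposition 5.2.** *For all $\psi\in H^2$ and $\varphi\in L^2$,*

$$\int_0^T\|U_s\psi\|_V^2\,ds\le\Lambda\|\psi\|^2,\qquad \sum_{k=0}^{n-1}\int_0^\tau\|e^{isA}(M^*)^k\varphi\|_V^2\,ds\le\Lambda\|\varphi\|^2 .$$

Our main result follows from these two estimates.

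**Theorem 5.3.** *For every $T>0$ and $n\ge1$, MC-Trotter satisfies*

$$\|\mathbb EG-U_T\|\le\tfrac32\Lambda\tau,\qquad \mathrm{Err}_\diamond\le6\Lambda\tau,\qquad \sup_{\|\psi\|=1}\mathrm{MSE}(\psi)\le3\Lambda\tau .$$

*Proof sketch.* The full proof is in Appendix A.

- We telescope $\langle\varphi,(M^n-U_\tau^n)\psi\rangle$, with the exact flow acting on $\psi$ and the adjoint mean flow acting on $\varphi$.
- By (2)–(4), cell $k$ contributes at most $\frac32\tau a_kb_k$. Here $a_k$ and $b_k$ are the $L^2$ norms over that cell of $V$ applied to the two trajectories.
- Proposition 5.2 bounds $\sum_ka_k^2$ and $\sum_kb_k^2$. Unitarity of $G$ then converts the bound on the mean into the other two bounds.

**Corollary 5.4.** *For a molecule as above and $T\ge1$, it suffices to take $O(N^6T^2/\epsilon)$ steps for $\mathrm{Err}_\diamond\le\epsilon$. It suffices to take $O(N^6T^2/\epsilon^2)$ steps for root-mean-square error $\epsilon$ on every state.*

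By comparison, the bound of Fang et al. (2025) gives $O(N^{18}T^5\|\psi\|_{H^2}^4/\epsilon^4)$ steps. We next show that randomization is necessary and that the order in Theorem 5.3 cannot be improved.

**Theorem 5.5.** *Let $N=1$ and $V=q/|x|$ with $q\neq0$. Fix $T,K>0$.*

1. *Every consistent deterministic formula has $\mathrm{Err}_\diamond=2$.*
2. *There is $c=c(q,T,K)>0$ such that every randomized formula with $n$ kicks and weight at most $K$ has $\mathrm{Err}_\diamond\ge c/n$.*

On the class of states considered in earlier work, MC-Trotter converges faster than first order.

**Theorem 5.6.** *Let $\psi\in H^2$ be a unit vector, let $Q^2\tau\le1$, and put $\Gamma=(1+Q^2T)(1+Q^{-2}\|A\psi\|)$. Then MC-Trotter satisfies*

$$\mathrm{MSE}(\psi)\lesssim\Gamma^2(Q^2\tau)^{3/2},\qquad \mathrm{Err}(\psi)\lesssim\Gamma(Q^2\tau)^{5/4}+\Gamma^2(Q^2\tau)^{3/2}.$$

Our last result shows that the usual deterministic formulas do not reach first order on this class.

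**Theorem 5.7.** *Let $H=-\Delta-2/|x|$ on $\mathbb R^3$, with ground state $\psi=\pi^{-1/2}e^{-|x|}$. Fix $T>0$, and let $G$ be $F_0^n$ or $F_{\tau/2}^n$. Then*

$$\lim_{n\to\infty}\frac{\|G\psi-U_T\psi\|^2}{\tau^{3/2}}=\frac{32\,\zeta(3/2)}{(2\pi)^{3/2}}\,T,$$

*where $\zeta$ is the Riemann zeta function.*

**Remark 5.8.** A single step on this state has error of order $\tau^{5/4}$, and the triangle inequality over $n$ steps gives the known bound $\tau^{1/4}$. However, each local error is a fast wave that leaves the nucleus, so the errors of different steps add in squares. Thus $1/4$ is not the asymptotic order for this state, contrary to the usual reading of the experiments in Burgarth et al. (2024). Theorem 5.7 concerns the equation on $\mathbb R^3$. We do not analyze the spatial discretization used in those experiments.

## 6 Conclusion and Limitations

**Conclusion.** For Coulomb dynamics, the best diamond-norm error of a product formula with $n$ kicks and bounded weight is $\Theta(1/n)$. One uniformly random kick per cell attains it, and no consistent deterministic formula converges in this norm.

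**Limitations.** We count exponentials of $A$ and $V$ in the continuum, so spatial discretization and gate costs are not included. The smoothing estimate is specific to the whole space, and our proof does not cover periodic boxes. We do not claim that the powers of $N$ and $T$, or the order $5/4$, are optimal. For deterministic splitting, the worst-case order over all of $H^2$ is only located between $1/4$ and $3/4$.

## A Proof of the Main Theorem

### A.1 Auxiliary lemmas

We use Hardy's inequality $\|f/|x|\|\le2\|\nabla f\|$ on $\mathbb R^3$, together with the following result.

**Lemma A.1** (Kato and Yajima, 1989; constant from Simon, 1992). *For $f\in L^2(\mathbb R^3)$,*

$$\int_{\mathbb R}\big\||x|^{-1}e^{is\Delta}f\big\|^2ds\le\pi\|f\|^2 .$$

For each $\alpha$, a rotation and a translation make $y_\alpha$ the first three coordinates of $\mathbb R^{3N}$. Write $A_\alpha=-\Delta_{y_\alpha}$. By Fubini's theorem, Hardy's inequality and Lemma A.1 hold on $\mathbb R^{3N}$ with $r_\alpha$ and $e^{-isA_\alpha}$. If $\beta\not\sim\alpha$, then $y_\beta$ depends only on the remaining coordinates.

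**Lemma A.2.** *Let $\psi$ be a unit vector, possibly in $L^2\otimes\mathcal K$, and let $e=G\psi-U_T\psi$. Then*

$$\mathbb E\|e\|^2\le2\|\mathbb Ee\|,\qquad \mathrm{Err}(\psi)\le2\|\mathbb Ee\|+\mathbb E\|e\|^2.$$

*Proof.* Since $G\psi$ and $U_T\psi$ are unit vectors, $\|e\|^2=-2\,\mathrm{Re}\langle U_T\psi,e\rangle$. The difference of the two projections equals $|e\rangle\langle U_T\psi|+|U_T\psi\rangle\langle e|+|e\rangle\langle e|$. Take expectations in both identities. ∎

### A.2 Proof of Proposition 5.2

Let $T_0=1/(4\pi\kappa^2)$, so that $\kappa\sqrt{\pi T_0}=1/2$. For each $\alpha$, split $V=V^\alpha+W^\alpha$, where $V^\alpha$ contains the terms with $\beta\sim\alpha$. Then $W^\alpha$ does not depend on $y_\alpha$.

**Exact flow.** Put $m_\alpha^2=\int_0^{T_0}\|r_\alpha^{-1}U_s\psi\|^2ds$. This is finite because $U_s\psi$ is bounded in $H^2$. The group generated by $H_\alpha=A+W^\alpha$ is the product of $e^{-isA_\alpha}$ and a unitary acting on the remaining coordinates. Lemma A.1 therefore gives

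$$\int_{\mathbb R}\|r_\alpha^{-1}e^{-isH_\alpha}f\|^2ds\le\pi\|f\|^2.$$

Apply this bound and Minkowski's inequality to

$$U_s\psi=e^{-isH_\alpha}\psi-i\int_0^se^{-i(s-t)H_\alpha}V^\alpha U_t\psi\,dt .$$

With Cauchy–Schwarz in $t$, we obtain

$$m_\alpha\le\sqrt\pi\Big(\|\psi\|+\int_0^{T_0}\|V^\alpha U_t\psi\|\,dt\Big)\le\sqrt\pi\|\psi\|+\kappa\sqrt{\pi T_0}\,\max_\beta m_\beta .$$

Hence $m_\alpha^2\le4\pi\|\psi\|^2$ for all $\alpha$. Cover $[0,T]$ by at most $1+T/T_0$ intervals of length $T_0$, and restart the estimate on each. The first claim follows by summing over $\alpha$ with Minkowski's inequality.

**Mean flow.** Complex conjugation maps $F_u$ to $F_{\tau-u}^*$, and therefore $M$ to $M^*$. So it suffices to prove the bound for $e^{-isA}M^k\varphi$. Let $p=\lceil T_0/\tau\rceil$ and

$$m_\alpha^2=\sum_{k=0}^{p-1}\int_0^\tau\|r_\alpha^{-1}e^{-isA}M^k\varphi\|^2ds .$$

Each summand is finite by Lemma A.1.

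Let $M_\alpha$ be the mean step with $W^\alpha$ in place of $V$. It is the product of $e^{-i\tau A_\alpha}$ and a contraction acting on the remaining coordinates. Consequently,

$$\sum_{k\ge0}\int_0^\tau\|r_\alpha^{-1}e^{-isA}M_\alpha^kf\|^2ds\le\int_0^\infty\|r_\alpha^{-1}e^{-isA_\alpha}f\|^2ds\le\pi\|f\|^2. \tag{5}$$

Since $|e^{-i\tau V}-e^{-i\tau W^\alpha}|\le\tau|V^\alpha|$ and the kick time is uniform,

$$\|(M-M_\alpha)f\|\le\int_0^\tau\|V^\alpha e^{-isA}f\|\,ds .$$

Now use the identity $M^k=M_\alpha^k+\sum_{j<k}M_\alpha^{k-1-j}(M-M_\alpha)M^j$. By (5) and Minkowski's inequality,

$$m_\alpha\le\sqrt\pi\Big(\|\varphi\|+\sum_{j=0}^{p-2}\|(M-M_\alpha)M^j\varphi\|\Big)\le\sqrt\pi\|\varphi\|+\kappa\sqrt{\pi(p-1)\tau}\,\max_\beta m_\beta .$$

As $(p-1)\tau\le T_0$, we again get $m_\alpha^2\le4\pi\|\varphi\|^2$. The $n$ steps are covered by $\lceil n/p\rceil\le1+T/T_0$ blocks of $p$ steps. Since $\|M\|\le1$, we can restart on each block and conclude as before. ∎

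### A.3 Proof of Theorem 5.3

Let $\psi\in H^2$ and $\varphi\in L^2$. Put $\psi_k=U_{k\tau}\psi$ and $\varphi_k=(M^*)^{n-1-k}\varphi$. Telescoping gives

$$\langle\varphi,(M^n-U_T)\psi\rangle=\sum_{k=0}^{n-1}\langle\varphi_k,(M-U_\tau)\psi_k\rangle. \tag{6}$$

Write $Y_k(s)=e^{i(\tau-s)A}\varphi_k$. By (3) and (4), the $k$-th term equals

$$-i\int_0^\tau\big\langle Y_k(s),\;V_\tau(e^{-isA}-U_s)\psi_k+(V_\tau-V)U_s\psi_k\big\rangle\,ds .$$

Define

$$a_k^2=\int_0^\tau\|VY_k(s)\|^2ds,\qquad b_k^2=\int_0^\tau\|VU_s\psi_k\|^2ds.$$

Duhamel's formula gives $\|(e^{-isA}-U_s)\psi_k\|\le\sqrt\tau\,b_k$ for $s\le\tau$. By (2), the modulus of the $k$-th term is therefore at most

$$\int_0^\tau\|VY_k(s)\|\Big(\sqrt\tau\,b_k+\frac\tau2\|VU_s\psi_k\|\Big)ds\le\frac32\tau a_kb_k .$$

Cauchy–Schwarz and Proposition 5.2 give $\sum_ka_kb_k\le\Lambda\|\varphi\|\|\psi\|$. Since $H^2$ is dense, $\|M^n-U_T\|\le\frac32\Lambda\tau$. Tensoring with the identity on $\mathcal K$ preserves the operator norm, so Lemma A.2 gives the other two bounds. ∎

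## B Proofs of the Additional Results

### B.1 An auxiliary dispersive bound

**Lemma B.1.** *On $\mathbb R^3$, with $r=|x|$ and $s\neq0$,*

$$\|r^{-1}e^{-isA}f\|\le\min\{2\|\nabla f\|,\ \|rf\|/|s|\},\qquad \|r^{-1/2}e^{-isA}f\|\le|s|^{-1/2}\|r^{1/2}f\|.$$

*Proof.* The bound $2\|\nabla f\|$ is Hardy's inequality. The free kernel gives

$$|e^{-isA}f(x)|=|2s|^{-3/2}|\hat g(x/2s)|,\qquad g=e^{i|x|^2/4s}f.$$

Hardy's inequality for $\hat g$ then gives the bound $\|rf\|/|s|$. In terms of quadratic forms, $e^{isA}r^{-2}e^{-isA}\le r^2/s^2$. The last claim follows because the square root is operator monotone. ∎

### B.2 Proof of Theorem 5.5

Constants here may depend on $q$, $T$ and $K$. Let $V(s)=e^{isA}Ve^{-isA}$, $\tilde U=e^{iTA}U_T$, and

$$\tilde G=e^{iTA}G=e^{-i\theta_nV(s_n)}\cdots e^{-i\theta_1V(s_1)} .$$

**Test states.** Choose a unit vector $f$ whose Fourier transform is smooth, nonnegative, positive at $e_1$, and supported in $|\xi-e_1|\le1/2$. Define $g$ by $\hat g(\xi)=\hat f(-\xi)$. Then $\langle g,f\rangle=0$, and

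$$h(\sigma):=\langle g,V(\sigma)f\rangle=\frac q{2\pi^2}\iint e^{i\sigma(|\xi|^2-|\xi'|^2)}\frac{\hat g(\xi)\hat f(\xi')}{|\xi-\xi'|^2}\,d\xi\,d\xi' .$$

The amplitude is smooth, nonnegative and compactly supported, and $|\xi|^2-|\xi'|^2$ has no critical point on its support. So $h/q$ is the Fourier transform of a smooth compactly supported function. That function is positive at $0$, because the amplitude is positive at $(-e_1,e_1)$. Hence $h$ is a Schwartz function and $h_0:=|\int h|>0$.

For small $\ell>0$, let $D_\ell f=\ell^{-3/2}f(\cdot/\ell)$. The states

$$\psi_t=e^{itA}D_\ell f,\qquad \varphi_t=e^{itA}D_\ell g$$

focus on the nucleus at time $t$ under the free flow. Scaling and Lemma B.1 give

$$\langle\varphi_t,V(s)\psi_t\rangle=\frac1\ell\, h\Big(\frac{s-t}{\ell^2}\Big),\qquad \|V(s)\psi_t\|,\ \|V(s)\varphi_t\|\le a(s-t):=\frac{C\ell}{\ell^2+|s-t|}.$$

The integral of $a$ over any interval of length $T$ is $O(\eta)$, where $\eta=\ell\log(1/\ell)$. By Duhamel's formula, for $0\le s\le T$,

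$$\|U_s\psi_t-e^{-isA}\psi_t\|\le\int_0^s\|V(s')\psi_t\|\,ds'\lesssim\eta. \tag{7}$$

**Part 1.** By consistency, there is a time $t$ with $\Theta=\sum_{j:s_j=t}\theta_j\ne0$. Kicks at time $t$ preserve the set of vectors $e^{itA}z$ with $|z|=|D_\ell f|$ pointwise. By Lemma B.1, a kick at $s_j\ne t$ moves any such vector by $O(|\theta_j|\ell/|s_j-t|)$.

Keep $G$ fixed and let $\ell\to0$. Then $\tilde G\psi_t=e^{-i\Theta V(t)}\psi_t+o(1)$. The Riemann–Lebesgue lemma gives

$$\langle\psi_t,e^{-i\Theta V(t)}\psi_t\rangle=\int|f(x)|^2e^{-i\Theta q/(\ell|x|)}dx\to0 .$$

On the other hand, $\tilde U\psi_t=\psi_t+o(1)$ by (7). The two outputs become orthogonal, so $\mathrm{Err}_\diamond=2$.

**Part 2.** Let $t$ be uniform on $[T/4,3T/4]$ and independent of $G$. Duhamel's formula and (7) give

$$\langle\varphi_t,\tilde U\psi_t\rangle=-i\int_0^T\langle Ve^{-isA}\varphi_t,U_s\psi_t\rangle\,ds=-i\int_0^T\langle\varphi_t,V(s)\psi_t\rangle\,ds+O(\eta^2).$$

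Uniformly in $t$, it follows that

$$|\langle\varphi_t,\tilde U\psi_t\rangle|=\ell\,(h_0+o(1))\qquad(\ell\to0). \tag{8}$$

For the product formula, let $R_j=e^{-i\theta_jV(s_j)}-1$. Grouping terms by their largest and smallest index,

$$\tilde G=1+\sum_jR_j+\sum_{j>k}R_j(1+R_{j-1})\cdots(1+R_{k+1})R_k .$$

The middle factors are unitary. Put $\sigma_j=(s_j-t)/\ell^2$ and $S=\sum_j|\theta_j|a(s_j-t)$. The bounds $|e^{-ix}-1|\le|x|$ and $|e^{-ix}-1+ix|\le x^2/2$ give

$$|\langle\varphi_t,\tilde G\psi_t\rangle|\le\ell^{-1}\sum_j|\theta_j||h(\sigma_j)|+S^2/2. \tag{9}$$

Choose $L\ge1$ with $(2K/T)\int_{|\sigma|>L}|h|\le h_0/16$, and set $\ell^2=T/(16Ln)$. Conditionally on $G$, each of the following fails with probability at most $1/4$.

- Every $|\sigma_j|$ exceeds $L$. A union bound gives failure probability at most $4nL\ell^2/T=1/4$.
- The sum $\ell^{-1}\sum_j|\theta_j||h(\sigma_j)|\mathbf 1\{|\sigma_j|>L\}$ is at most $\ell h_0/4$. Its mean is at most $\ell h_0/16$, so Markov's inequality applies.
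- $S\le C\eta$ for a suitable constant $C$. This also follows from Markov's inequality, since $\mathbb ES\lesssim\eta$.

Note that $\eta^2=o(\ell)$. For large $n$, the moduli in (8) and (9) therefore differ by at least $\ell h_0/2$, with probability at least $1/4$. On that event,

$$1-|\langle U_T\psi_t,G\psi_t\rangle|^2\ge\tfrac12\min_{\omega\in\mathbb R}\|\tilde U\psi_t-e^{i\omega}\tilde G\psi_t\|^2\ge\ell^2h_0^2/8 .$$

By Fubini's theorem, for some fixed $t$ the mean of the left side over $G$ is at least $\ell^2h_0^2/32\gtrsim1/n$. Testing against the projection onto $U_T\psi_t$ shows that $\mathrm{Err}(\psi_t)$ is at least this mean. Small $n$ is covered by adding kicks of strength zero and decreasing $c$. ∎

### B.3 Proof of Theorem 5.6

The dilation $x\mapsto Qx$ turns $H$ into $Q^2H'$, where $H'$ has the same form and $Q'=1$. We may therefore assume $Q=1$ and $\tau\le1$. Hardy's inequality gives

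$$\|V\chi\|\le2\|\chi\|^{1/2}\|A\chi\|^{1/2}\le\tfrac12\|A\chi\|+2\|\chi\|. \tag{10}$$

Since $\|HU_t\chi\|$ is constant, $\|U_t\chi\|_{H^2}\lesssim\|\chi\|_{H^2}$ for all $t$.

**Lemma B.2.** *For $\chi\in H^2$, $\varphi\in L^2$ and $u\in[0,\tau]$,*

$$\|(F_u-U_\tau)\chi\|\lesssim\tau^{5/4}\|\chi\|_{H^2},\qquad |\langle\varphi,(M-U_\tau)\chi\rangle|\lesssim\tau^{5/4}\|\chi\|_{H^2}\int_0^\tau\|e^{isA}\varphi\|_V\,ds .$$

*Proof.* Normalize $\|\chi\|_{H^2}=1$. Error terms $O(\cdot)$ are measured in $L^2$.

**Step 1: a smooth comparison potential.** Let $\rho=\sqrt\tau$, $v_\alpha=(r_\alpha^2+\rho^2)^{-1/2}$ and $\bar V=\sum_\alpha q_\alpha v_\alpha$. Then

$$v_\alpha\le\min\{1/r_\alpha,1/\rho\},\qquad|\nabla v_\alpha|\le v_\alpha^2,\qquad|\Delta v_\alpha|\le3v_\alpha^3 .$$

The embedding $H^2(\mathbb R^3)\subset L^\infty$, applied in $y_\alpha$, gives $\|w(y_\alpha)\chi\|\lesssim\|w\|_{L^2(\mathbb R^3)}$ for any function $w$. By scaling,

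$$\|(V-\bar V)\chi\|\lesssim\rho^{1/2},\qquad\|v_\alpha^2\chi\|\lesssim\rho^{-1/2},\qquad\|v_\alpha^3\chi\|\lesssim\rho^{-3/2}. \tag{11}$$

Hardy's inequality gives $\|v_\alpha\nabla\chi\|\le2$, and Jensen's inequality gives $\bar V^2\le\sum_\alpha|q_\alpha|v_\alpha^2$. With the product rule, we obtain

$$\|\bar V^2\chi\|+\|\nabla(\bar V\chi)\|\lesssim\rho^{-1/2},\qquad\|A(\bar V\chi)\|\lesssim\rho^{-3/2}. \tag{12}$$

**Step 2: the error of one step.** For $s\in[0,\tau]$, let $\chi_s$ denote either $U_s\chi$ or $e^{-isA}\chi$. It is bounded in $H^2$ and equals $\chi+O(\tau)$. By (10), $V\chi_s=V\chi+O(\tau^{1/2})$. Together with (11) and (12), this gives

$$e^{-is'A}V\chi_s=\bar V\chi+O(\tau^{1/4})\qquad(0\le s,s'\le\tau). \tag{13}$$

Let $Z=\min\{\tau V^2,|V|\}$. Separating the cases $|V|\le2|\bar V|$ and $|V|>2|\bar V|$ shows that $Z\lesssim\tau\bar V^2+|V-\bar V|$. So (11) and (12), applied to $\chi_s$, give $\|Z\chi_s\|\lesssim\tau^{1/4}$. By (2) and Taylor's theorem,

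$$|V_\tau-V|\le2Z,\qquad|V_\tau-V+i\tau V^2/2|\le\tau|V|Z. \tag{14}$$

We have $F_u\chi=e^{-i\tau A}\chi-i\tau e^{-i(\tau-u)A}V_\tau e^{-iuA}\chi$. By (4), (13) and (14), both $F_u\chi$ and $U_\tau\chi$ equal $e^{-i\tau A}\chi-i\tau\bar V\chi+O(\tau^{5/4})$. This proves the first claim.

**Step 3: the bias of one step.** Define the dual norm $\|b\|_*=\sup\{\int|fb|:\|f\|_V\le1\}$. It satisfies

$$\|Vg\|_*\le\|g\|,\qquad\|\bar Vg\|_*\le\|g\|,\qquad\Big\|\sum_\alpha q_\alpha b_\alpha\Big\|_*\le\max_\alpha\|r_\alpha b_\alpha\| .$$

By (3) and (4), $(M-U_\tau)\chi=-i\int_0^\tau e^{-i(\tau-s)A}b(s)\,ds$, where

$$b(s)=V\Big[(e^{-isA}-U_s)\chi-\frac{i\tau}2Ve^{-isA}\chi\Big]+\Big(V_\tau-V+\frac{i\tau}2V^2\Big)e^{-isA}\chi .$$

Duhamel's formula and (13) show that the square bracket is $i(s-\tau/2)\bar V\chi+O(\tau^{5/4})$. By (14), the last term has dual norm $\lesssim\tau^{5/4}$. By (11), $\|\bar V(V-\bar V)\chi\|_*\lesssim\tau^{1/4}$. Hence

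$$b(s)=i(s-\tau/2)\bar V^2\chi+b_1(s),\qquad\|b_1(s)\|_*\lesssim\tau^{5/4}.$$

The factor $s-\tau/2$ has mean zero, and integration by parts gives

$$\int_0^\tau(s-\tau/2)e^{isA}\bar V^2\chi\,ds=\frac i2\int_0^\tau s(\tau-s)e^{isA}A(\bar V^2\chi)\,ds .$$

Expand

$$A(\bar V^2\chi)=\bar VA(\bar V\chi)-\sum_\alpha q_\alpha\big[2\nabla v_\alpha\cdot\nabla(\bar V\chi)+(\Delta v_\alpha)\bar V\chi\big].$$

We have $r_\alpha|\nabla v_\alpha|\le1/\rho$ and $r_\alpha|\Delta v_\alpha||\bar V|\le3v_\alpha^2/\rho$. So (11) and (12) give $\|A(\bar V^2\chi)\|_*\lesssim\rho^{-3/2}$.

Since $\tau^2\rho^{-3/2}=\tau^{5/4}$, we have written $(M-U_\tau)\chi=\int_0^\tau e^{-i(\tau-s)A}b_2(s)\,ds$ with $\|b_2(s)\|_*\lesssim\tau^{5/4}$. Pairing with $\varphi$ proves the second claim. ∎

*Proof of Theorem 5.6.* Insert Lemma B.2 into (6), and apply Cauchy–Schwarz and Proposition 5.2. Since $\kappa\le1$, we have $\Lambda\lesssim1+T$. The same argument applies to any $k\le n$ steps, so

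$$\|(M^k-U_{k\tau})\psi\|\lesssim\tau^{5/4}\sqrt{T\Lambda}\,\|\psi\|_{H^2}\lesssim\Gamma\tau^{5/4}. \tag{15}$$

Let $e_k$ be the error after $k$ steps, and let $\xi_k=\psi_k-F_{u_k}^*\psi_{k+1}$. Then $e_{k+1}=F_{u_k}(e_k+\xi_k)$, and $\xi_k$ is independent of $e_k$. Therefore

$$\mathbb E\|e_{k+1}\|^2=\mathbb E\|e_k\|^2+\mathbb E\|\xi_k\|^2+2\,\mathrm{Re}\langle\mathbb Ee_k,\mathbb E\xi_k\rangle .$$

Lemma B.2 gives $\|\xi_k\|\lesssim\tau^{5/4}\|\psi\|_{H^2}$, and (15) bounds $\|\mathbb Ee_k\|$. Summing over $k$,

$$\mathbb E\|e_n\|^2\lesssim n\tau^{5/2}\,\Gamma\|\psi\|_{H^2}\le\Gamma^2\tau^{3/2}.$$

Lemma A.2 and (15) now give the bound on $\mathrm{Err}(\psi)$. ∎

### B.4 Proof of Theorem 5.7

Constants here may depend on $T$. Since $F_{\tau/2}^n=e^{i\tau A/2}F_0^ne^{-i\tau A/2}$, the errors of the two formulas differ in norm by at most $\tau\|A\psi\|$. It suffices to treat $F_0^n$.

We have $H\psi=-\psi$. With $B=A+1$, this gives $B\psi=-V\psi$ and $B^2\psi=8\sqrt\pi\,\delta_0$. Up to a phase, the error after $k$ steps is $e_k=(e^{-i\tau B}e^{-i\tau V})^k\psi-\psi$. Define

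$$m(\omega)=e^{-i\omega}(1+i\omega)-1,\qquad d=m(\tau B)\psi,\qquad z_k=\sum_{j=0}^{k-1}e^{-ij\tau B}d .$$

Let $w=\min\{1/r,1/\tau\}^{1/2}$, and define $g_k$ by $wg_k=V_\tau e_k+(V_\tau-V)\psi$. Then $e_{k+1}=e^{-i\tau B}(e_k-i\tau wg_k)+d$, so

$$e_k=z_k-i\tau\sum_{j=0}^{k-1}e^{-i(k-j)\tau B}wg_j. \tag{16}$$

We compute $\|z_n\|$ and then show that the last sum is of smaller order.

**Step 1: the main term.** The Fourier transform of $\psi$ is $(2\pi)^{-3/2}8\sqrt\pi\,(1+|\xi|^2)^{-2}$. So the spectral measure of $B$ in $\psi$ has density $\frac{16}\pi(E-1)_+^{1/2}E^{-4}$. Substituting $\omega=\tau E$ and periodizing,

$$\|z_k\|^2=\frac{16}\pi\tau^{5/2}\int_{-\pi}^\pi\Big|\sum_{j=0}^{k-1}e^{-ij\omega}\Big|^2p_\tau(\omega)\,d\omega,\qquad p_\tau(\omega)=\sum_{l\in\mathbb Z}\gamma_\tau(\omega+2\pi l),$$

where $\gamma_\tau(\omega)=|m(\omega)|^2\omega^{-4}(\omega-\tau)_+^{1/2}$.

Since $|m(\omega)|^2\omega^{-4}\lesssim\min\{1,\omega^{-2}\}$, the functions $p_\tau$ are continuous and uniformly bounded, and they converge uniformly to $p_0$. Also $m(2\pi l)=2\pi il$, so $p_0(0)=\sum_{l\ge1}(2\pi l)^{-3/2}$. The Fejér kernel in the integral has mass $2\pi k$. By Fejér's theorem,

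$$\|z_k\|^2\lesssim k\tau^{5/2},\qquad \frac{\|z_n\|^2}{\tau^{3/2}}\to32\,T\,p_0(0)=\frac{32\,\zeta(3/2)}{(2\pi)^{3/2}}\,T. \tag{17}$$

**Step 2: a weighted bound.** The identity $m(\tau E)=\int_0^\tau sE^2e^{-isE}ds$ gives

$$d=8\sqrt\pi\int_0^\tau s\,e^{-isB}\delta_0\,ds .$$

The free kernel has modulus $(4\pi s)^{-3/2}$, so $\|e^{-ij\tau B}d\|_\infty\lesssim\tau^{1/2}(j+1)^{-3/2}$.

Split the sum defining $z_k$ into blocks $L\le j+1<2L$, with $L$ dyadic. Each block $z$ is a unitary image of some $z_{k'}$ with $k'\le L$. Hence

$$\|z\|\lesssim L^{1/2}\tau^{5/4},\qquad\|z\|_\infty\lesssim L^{-1/2}\tau^{1/2}.$$

For every $R>0$, we have $\|r^{-1/2}z\|^2\le2\pi R^2\|z\|_\infty^2+\|z\|^2/R$. Optimizing $R$ gives

$$\|r^{-1/2}z\|\lesssim\|z\|^{2/3}\|z\|_\infty^{1/3}\lesssim L^{1/6}\tau .$$

Summing over the blocks yields $\|wz_k\|\lesssim n^{1/6}\tau\lesssim\tau^{5/6}$ for all $k\le n$.

**Step 3: the remainder.** By (2), $|V_\tau|\le2w^2$ and $|V_\tau-V|\le\min\{2\tau/r^2,4/r\}$. Integrating separately over $r<\tau$ and $r>\tau$ gives

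$$\|(V_\tau-V)\psi/w\|^2\lesssim\tau^2\log(2+1/\tau).$$

Lemma B.1 gives $\|we^{-isB}w\|\le|s|^{-1/2}$. Multiplying (16) by $w$ and using Step 2, we obtain

$$\|g_k\|\le C\tau^{5/6}+2\tau\sum_{j=0}^{k-1}\big((k-j)\tau\big)^{-1/2}\|g_j\| .$$

For $\lambda=16\pi$, we have $2\tau\sum_{l\ge1}(l\tau)^{-1/2}e^{-\lambda l\tau}\le2\sqrt{\pi/\lambda}=1/2$. Taking the maximum of $e^{-\lambda k\tau}\|g_k\|$ over $k\le n$ therefore gives $\max_k\|g_k\|\lesssim\tau^{5/6}$.

Finally, expand the squared norm of the sum in (16). On the diagonal use $w^2\le1/\tau$, and off the diagonal use the bound on $we^{-isB}w$. This gives

$$\|e_n-z_n\|^2\le\tau^2\Big(\frac n\tau+2n\sum_{l=1}^{n}(l\tau)^{-1/2}\Big)\max_k\|g_k\|^2\lesssim\tau^{5/3}.$$

Since $\tau^{5/3}=o(\tau^{3/2})$, the theorem follows from (17). ∎
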